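# EFFICIENT SETS AND FRONTIERS UNDER SECOND-ORDER DINI CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the second-order Dini optimality conditions for $C^{1,1}$ and ℓ-stable functions $f:\mathbb R^m\to\mathbb R^n$, $n\ge2$, imply about the solution set as a whole. If $m\ge 2n-1$, every nonempty closed set with uniformly bounded trade-offs is the efficient frontier of a $C^{1,1}$ function whose local weak minimizers are all global and all satisfy these conditions. This fails for $m\le 2n-2$, even for ℓ-stable functions, and for $C^2$ functions it fails for every $m$. For each $m\ge n-1$ we find the sharp number of directions in which a Lipschitz frontier attained at such minimizers must be approximately quadratic almost everywhere. The set of points satisfying the conditions has Hausdorff dimension at most $2n-2$, and this bound is attained. It is countably $(n-1)$-rectifiable where the Dini derivative is single-valued.

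## 1. Introduction, notations and preliminaries

Second-order conditions in vector optimization do not require second derivatives. Ginchev, Guerraggio and Rocca [9] characterized the isolated minimizers of second-order of a $C^{1,1}$ function by a set-valued Dini derivative. Khanh and Tuan [13] relaxed the assumption in the sufficient condition to calmness of the derivative, and Bednařík and Pastor [3,4] relaxed it to ℓ-stability. For recent conditions with $C^{1,1}$ data see [1,20].

These results concern one point, whereas the solution of a vector problem is a set. For smooth data, second-order conditions describe this set too. Together with a rank condition they make it locally a manifold of dimension $n-1$, a fact that goes back to Smale [18] and Wan [21] and underlies continuation methods [11]. For generic smooth data see [14]. We ask how much of this structure survives when $C^2$ is decreased to $C^{1,1}$ or to ℓ-stability.

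Throughout, $n\ge2$, $k:=n-1$, and $C\subset\mathbb R^n$ is a closed convex pointed cone with nonempty interior. Let $C'$ be its positive polar cone, let $\Gamma$ be the set of unit vectors of $C'$, and put
$$\sigma(y):=\max_{\xi\in\Gamma}\langle\xi,y\rangle .$$
The function $\sigma$ is sublinear and 1-Lipschitz. It is nonpositive exactly on $-C$ and negative exactly on $-\operatorname{int}C$.

The interiors of $C$ and $C'$ meet, since otherwise separation would give a nonzero $v\in C'$ with $\langle v,v\rangle\le0$. Fix a unit vector $e$ in both interiors. Let $\pi$ be the orthogonal projection onto $H:=e^\perp$, which we identify with $\mathbb R^k$. There is $\kappa\in(0,1]$ such that
$$\langle\xi,e\rangle\ge\kappa\quad(\xi\in\Gamma),\qquad \sigma(w)\ge\kappa\|w\|\quad(w\in H).\tag{1.1}$$
The first inequality gives
$$\sigma(y)\ge0\ \text{ and }\ \sigma(-y)\ge0\quad\Longrightarrow\quad\|y\|\le(2/\kappa)\|\pi y\|.\tag{1.2}$$

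We write $\mathcal H^s$ for Hausdorff measure, $|\cdot|$ for Lebesgue measure on $H$, and $B(x,\rho)$ for an open ball. A set is *countably $r$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^r$. The notation $a\lesssim b$ means $a\le Lb$ with $L$ independent of the points and radii involved.

**Definition 1.1.** Let $f:\mathbb R^m\to\mathbb R^n$ and $x\in\mathbb R^m$.

(a) $x$ is a *w-minimizer* if $\sigma(f(z)-f(x))\ge0$ for all $z$ near $x$.

(b) $x$ is an *isolated minimizer of second-order* if, for some $c>0$, $\sigma(f(z)-f(x))\ge c\|z-x\|^2$ for all $z$ near $x$.

(c) Put $f^\ell(z;u)(\xi):=\liminf_{t\downarrow0}\langle\xi,f(z+tu)-f(z)\rangle/t$. The function $f$ is *ℓ-stable* at $x$ if, for some $K$,
$$|f^\ell(z;u)(\xi)-f^\ell(x;u)(\xi)|\le K\|z-x\|$$
for all $z$ near $x$, all unit vectors $u$ and all $\xi\in\Gamma$.

A $C^{1,1}$ function is ℓ-stable everywhere. If $f$ is ℓ-stable at $x$, then $f'(x)$ exists and, for $z,z'$ near $x$,
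$$\|f(z)-f(z')-f'(x)(z-z')\|\lesssim\max\{\|z-x\|,\|z'-x\|\}\,\|z-z'\|.\tag{1.3}$$
This follows from [4, Thm. 2.1, Lemmas 2.1 and 2.2, Prop. 2.2]. The Dini derivative $f''_D(x;u)$ is the set of cluster points of $2t^{-2}(f(x+tu)-f(x)-tf'(x)u)$ as $t\downarrow0$.

**Theorem 1.1** ([4, Thms. 3.3 and 3.4]). *Let $f$ be ℓ-stable at $x$ and put $\Lambda(x):=\{\xi\in\Gamma:\xi f'(x)=0\}$. Then $x$ is an isolated minimizer of second-order if and only if $\Lambda(x)\ne\emptyset$ and every unit vector $u$ satisfies one of the following:*

(i) *$f'(x)u\notin-C$;*

(ii) *$f'(x)u\in-(C\setminus\operatorname{int}C)$ and $\min_{y\in f''_D(x;u)}\max_{\xi\in\Lambda(x)}\langle\xi,y\rangle>0$.*

Let $I(f)$ be the set of isolated minimizers of second-order at which $f$ is ℓ-stable. These are exactly the points certified by Theorem 1.1. Let $I_r(f)$ consist of those with $\operatorname{rank}f'(x)=r$; necessarily $r\le n-1$. Let $I^*(f)$ consist of those $x\in I(f)$ for which $f''_D(x;u)$ is a singleton for every $u\in\ker f'(x)$. For $C^2$ functions, $I^*(f)=I(f)$.

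**Definition 1.2.** A nonempty closed set $\Sigma\subset\mathbb R^n$ is a *frontier* if, for some $c>0$,
$$\sigma(y'-y)\ge c\|y'-y\|\qquad(y,y'\in\Sigma).$$

This says that trade-offs on $\Sigma$ are uniformly bounded, in the spirit of Geoffrion [8]. By (1.2), $\pi$ is bi-Lipschitz on a frontier. By (1.1), the graph
$$\Sigma_\psi:=\{s+\psi(s)e:s\in H\}$$
is a frontier whenever $\psi:H\to\mathbb R$ is $(\kappa/2)$-Lipschitz.

**Definition 1.3.** A continuous function $\psi:H\to\mathbb R$ is *approximately quadratic at $s$ along a subspace $W$* if there are a linear form $\lambda$ on $W$ and a number $L$ with the following property. The proportion of points $w\in W\cap B(0,\rho)$ with
$$|\psi(s+w)-\psi(s)-\lambda(w)|>L\rho^2,$$
measured by Lebesgue measure on $W$, tends to $0$ as $\rho\downarrow0$.

Our main result is Theorem 4.2. Every frontier is the efficient frontier of a $C^{1,1}$ function whose w-minimizers all lie in $I(f)$ if and only if $m\ge2n-1$. Passing to ℓ-stability does not lower this threshold, and with a single-valued Dini derivative no number of variables suffices. Below the threshold, a Lipschitz graph is approximately quadratic in at least $\min\{n-1,\,2n-1-m\}$ directions at almost all of its points in $f(I(f))$ (Thm. 2.2). Theorem 2.1 bounds the size of the sets $I_r(f)$, and Example 4.1 shows that the bounds in both theorems are sharp.

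Several ideas come from elsewhere. For $C^{1,1}$ functions, Theorem 2.1(ii) is contained in Moreira's form of Sard's theorem [15]. Functions with a large image of a set on which the derivative degenerates go back to Whitney [22] and Kaufman [12]. The additional task here is to make each point of that set a minimizer with quadratic growth, to prescribe the image, and to create no other minimizer. In Lemma 3.1, regularizing a distance by a potential is as in [5], and perturbing on finitely many families of balls is as in [7].

We also need an auxiliary embedding of $(\mathbb R^q,\|x-x'\|^{1/2})$ into $\mathbb R^{2q+1}$. For $q=1$ it is due to Assouad [2], and products give $\mathbb R^{3q}$; see also [6,16]. We include a proof in the dimension required. It combines the folding of rectangles described by Guth [10] with normal oscillations in the manner of Nash [17].

## 2. Sets of isolated minimizers

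In this section $f:\mathbb R^m\to\mathbb R^n$ is arbitrary. For $K\in\mathbb N$ and $r\ge0$, consider the points $x$ at which $A_x:=f'(x)$ exists, has rank $r$, has its nonzero singular values in $[1/K,K]$, and satisfies
$$\|f(z)-f(x)-A_x(z-x)\|\le K\|z-x\|^2,\tag{2.1}$$
$$\sigma(f(z)-f(x))\ge\|z-x\|^2/K\tag{2.2}$$
whenever $\|z-x\|<1/K$.

This set is closed. Indeed, if $x_j\to x$, then (2.1) with $z=x$ gives $f(x_j)\to f(x)$, and the conditions pass to the limit along a subsequence on which $A_{x_j}$ converges.

A *piece of rank $r$* is a compact subset $P$ of this set whose diameter is so small, in terms of $K$ and $\kappa$, that (2.1) and (2.2) apply at the points used below. By (1.3), countably many pieces of rank $r$ cover $I_r(f)$.

Fix such a piece and put
$$p:=\pi\circ f,\qquad V_x:=\operatorname{Im}A_x,\qquad W_x:=\pi V_x,\qquad Q:=2k-r .$$
By (2.2), $\sigma\ge0$ on $V_x$. So (1.2) shows that $\dim W_x=r$, and that every $w\in W_x$ equals $\pi A_xv$ for some $v$ with $\|v\|\lesssim\|w\|$.

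**Lemma 2.1.** *Let $x,x'\in P$, $\delta:=\|x'-x\|$ and $y:=f(x')-f(x)$. Then $\|A_{x'}-A_x\|\le6K\delta$, $\|y\|\lesssim\|\pi y\|$, and*
$$\operatorname{dist}(w,V_x)\lesssim\delta\|w\|\quad(w\in V_{x'}),\qquad\operatorname{dist}(w,W_x)\lesssim\delta\|w\|\quad(w\in W_{x'}),\tag{2.3}$$
$$\delta\lesssim\|\pi y\|+\operatorname{dist}(\pi y,W_x)^{1/2}\lesssim\delta.\tag{2.4}$$

*Proof.* For $\|v\|=\delta$, apply (2.1) to the pairs $(x,x'+v)$, $(x,x')$ and $(x',x'+v)$. This gives $\|(A_{x'}-A_x)v\|\le6K\delta^2$, and (2.3) follows. The bound on $\|y\|$ follows from (2.2) and (1.2). The right inequality in (2.4) follows from (2.1).

For the left inequality, write
$$y=A_xv+\tau e+w,\qquad w\in H,\quad\|w\|=\operatorname{dist}(\pi y,W_x),\quad\|v\|\lesssim\|\pi y\|\lesssim\delta .$$
If $\tau\ge0$, then $f(x+v)-f(x')$ differs from $-\tau e-w$ by at most $K\|v\|^2$, and we use (2.2) at $x'$. If $\tau<0$, then $f(x'-v)-f(x)$ differs from $\tau e+w$ by at most $6K\delta\|v\|+K\|v\|^2$, and we use (2.2) at $x$. In both cases
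$$\|x'-x-v\|^2\lesssim\|w\|+\delta\|v\|+\|v\|^2 .$$
Hence $\delta^2\lesssim\|w\|+\|v\|^2$. $\square$

By (2.4), $p$ is injective on $P$, and balls of $P$ correspond to the boxes
$$D(x,\rho):=p(x)+\{w+w':\ w\in W_x,\ \|w\|\le\rho,\ w'\in H\cap W_x^\perp,\ \|w'\|\le\rho^2\}.$$
The measure of $D(x,\rho)$ is a constant multiple of $\rho^Q$.

**Lemma 2.2.** *There is $L\ge1$ such that the following hold for $x,x'\in P$ and $0<\rho\le1$.*

(a) *If $\|x'-x\|\le\rho$, then $p(x')\in D(x,L\rho)$.*

(b) *If $D(x,\rho)$ meets $D(x',\rho)$, then $\|x'-x\|\le L\rho$ and $D(x',\rho)\subset D(x,L\rho)$.*

*Moreover, if $P'\subset P$ is compact, then for almost every $p(x)\in p(P')$, where $x\in P'$,*
$$\lim_{\rho\downarrow0}\frac{|D(x,\rho)\setminus p(P')|}{|D(x,\rho)|}=0.\tag{2.5}$$

*Proof.* Part (a) follows from (2.4). In (b), (2.3) gives $\|\pi y\|\le4\rho$ and $\operatorname{dist}(\pi y,W_x)\lesssim\rho^2+\delta\rho$. By (2.4), $\delta\lesssim\rho+(\delta\rho)^{1/2}$, so $\delta\lesssim\rho$. The inclusion then follows from (2.3).

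Let $Z$ be the set where the upper limit in (2.5) exceeds $\varepsilon>0$, and let $G\supset p(P')$ be open. Each point of $Z$ is the centre of a box in $G$, of radius at most $1/2$, for which the ratio exceeds $\varepsilon$. The Vitali selection gives disjoint boxes $D(x_i,\rho_i)$ such that every box of the family meets a selected one of at least half its radius. By (b), the boxes $D(x_i,2L\rho_i)$ cover $Z$. So the outer measure of $Z$ is $\lesssim\varepsilon^{-1}|G\setminus p(P')|$, which can be made arbitrarily small. $\square$

A unit vector $u$ is *tangent* to $P$ at $x$ if there are points $x+t_ju_j\in P$ with $t_j\downarrow0$ and unit vectors $u_j\to u$.

**Lemma 2.3.** *Let $x\in P$, let $u\in\ker A_x$ be a unit vector, and suppose that*
$$a:=\lim_{t\downarrow0,\ v\to u}t^{-2}\big(f(x+tv)-f(x)-tA_xv\big)\tag{2.6}$$
*exists. Then $u$ is not tangent to $P$ at $x$. Moreover, if $r<m$, then $\mathcal H^m(P)=0$.*

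*Proof.* Suppose that $x_j=x+t_ju_j\in P$ with $t_j\downarrow0$ and $u_j\to u$. Let $\Pi$ be the orthogonal projection onto $V_x^\perp$. Since $A_{x_j}u_j\to0$, (2.3) gives $\Pi A_{x_j}u_j=o(t_j)$. For fixed $\tau>0$, (2.1) at $x_j$ therefore gives
$$\big\|\Pi\big(f(x+\tau t_ju_j)-f(x_j)\big)\big\|\le K(\tau-1)^2t_j^2+o(t_j^2).$$
By (2.6), the left side equals $|\tau^2-1|\,\|\Pi a\|\,t_j^2+o(t_j^2)$. Letting first $j\to\infty$ and then $\tau\to1$, we get $\Pi a=0$. Thus $y_j:=f(x_j)-f(x)$ satisfies $\|y_j\|=o(t_j)$ and $\operatorname{dist}(y_j,V_x)=o(t_j^2)$. This contradicts (2.4).

By (2.1), Lemma 2.1 and Whitney's extension theorem [19, Ch. VI], some $C^{1,1}$ function $\tilde f$ has the same values and derivatives as $f$ on $P$. Near $P$ we have $\|f(z)-\tilde f(z)\|\lesssim\operatorname{dist}(z,P)^2$. Almost every $x\in P$ is a density point of $P$ at which $\tilde f$ is twice differentiable. At such a point (2.6) exists for every $u$, and every unit vector is tangent. Hence $\ker A_x=\{0\}$, which is impossible if $r<m$. $\square$

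**Theorem 2.1.** *Let $f:\mathbb R^m\to\mathbb R^n$ and $0\le r\le n-1$.*

(i) *$I_r(f)$ is a countable union of sets of finite $\mathcal H^{2n-2-r}$ measure. In particular, $I(f)$ has Hausdorff dimension at most $2n-2$.*

(ii) *If $r\le n-2$ and $m\le2n-2-r$, then $\mathcal H^{n-1}(f(I_r(f)))=0$.*

(iii) *$I_r(f)\cap I^*(f)$ is countably $r$-rectifiable. If $r\le n-2$, its image is $\mathcal H^{n-1}$-null for every $m$.*

*Proof.* It suffices to consider one piece $P$ of rank $r$.

(i) By Lemma 2.2(b), points of $P$ at mutual distances greater than $L\rho$ have disjoint boxes of radius $\rho$. These boxes lie in a bounded set, so there are $\lesssim\rho^{-Q}$ such points. Hence $\mathcal H^Q(P)<\infty$.

(ii) Lemmas 2.1 and 2.2(a) give
$$\mathcal H^k(f(P))\lesssim|p(P)|\lesssim\mathcal H^Q(P).\tag{2.7}$$
The right side vanishes if $m<Q$. If $m=Q$, then $m>r$ because $r<k$, and it vanishes by Lemma 2.3.

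(iii) Let $x\in P\cap I^*(f)$ and $u\in\ker A_x$. The quotients defining $f''_D(x;u)$ are bounded and have only one cluster point, so they converge. By (1.3), the limit (2.6) exists. Lemma 2.3 now gives $i\in\mathbb N$ such that
$$\|A_x(x'-x)\|\ge\|x'-x\|/i\qquad(x'\in P,\ \|x'-x\|\le1/i).$$
Let $S_i$ be the set of $x\in P$ with this property, and let $x_0\in S_i$. Since $x\mapsto A_x$ is continuous on $P$, the linear map $A_{x_0}$ is bi-Lipschitz on a neighbourhood of $x_0$ in $S_i$. Its range has dimension $r$, so $S_i$ is countably $r$-rectifiable. The last assertion follows because $f$ is Lipschitz on $P$. $\square$

**Theorem 2.2.** *Let $f:\mathbb R^m\to\mathbb R^n$, and let $\psi:H\to\mathbb R$ be Lipschitz. For almost every $s\in H$, every $x\in I(f)$ with $f(x)=s+\psi(s)e$ has the following properties:*

(i) *$\psi$ is approximately quadratic at $s$ along $\pi(\operatorname{Im}f'(x))$;*

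(ii) *this subspace has dimension at least $\min\{n-1,\,2n-1-m\}$, and it is all of $H$ if $x\in I^*(f)$.*

*Proof.* Part (ii) follows from Theorem 2.1(ii) and (iii). For (i), fix a piece $P$ and let $P':=P\cap f^{-1}(\Sigma_\psi)$, a compact set. By Lemma 2.2 it suffices to consider $s=p(x)$, $x\in P'$, satisfying (2.5). Write $V_x=\{w+\lambda(w)e:w\in W_x\}$.

Suppose that $x'\in P'$ and $p(x')=s+w+w'\in D(x,\rho)$, with $w,w'$ as in the definition of the box. Then $\|x'-x\|\le L\rho$, so $f(x')-f(x)$ lies within $O(\rho^2)$ of $V_x$. Hence
$$\psi(s+w+w')-\psi(s)=\lambda(w)+O(\rho^2).$$
Since $\psi$ is Lipschitz and $\|w'\|\le\rho^2$, also $\psi(s+w)-\psi(s)=\lambda(w)+O(\rho^2)$.

If this estimate fails for some $w\in W_x\cap B(0,\rho)$, the whole fibre of $D(x,\rho)$ over $w$ misses $p(P')$. By Fubini's theorem and (2.5), the proportion of such $w$ tends to zero. $\square$

## 3. Functions with prescribed minimizers

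Let $E$ be a nonempty closed proper subset of $\mathbb R^m$. Put $\Omega:=\mathbb R^m\setminus E$ and $d(z):=\operatorname{dist}(z,E)$, and let $\bar z$ denote any point of $E$ nearest to $z$.

We use a Whitney cover of $\Omega$ by balls $B_i=B(x_i,r_i)$ with $r_i=d(x_i)/10$, whose doubles split into finitely many families of disjoint balls. It has a smooth partition of unity $(\theta_i)$ supported in the doubles, with $\|D^l\theta_i\|\lesssim r_i^{-l}$. We also fix a smooth function $\chi$ that equals $1$ near the closed unit ball and is supported in $B(0,2)$.

**Lemma 3.1.** *There are $h\in C^\infty(\Omega)$, a number $\theta\in(0,1/100)$ and a set $Z\subset\Omega$ such that:*

(a) *$d^2\lesssim h\lesssim d^2$, $\|\nabla h\|\lesssim d$ and $\|D^2h\|\lesssim1$;*

(b) *$h$ has no local minimizer in $\Omega$;*

(c) *the balls $B(a,2\theta d(a))$, $a\in Z$, are disjoint, and $d\lesssim\|\nabla h\|$ outside the balls $B(a,\theta d(a))$.*

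*Proof. Step 1.* For $j\in\mathbb Z$, let $N_j$ be a maximal $2^{-j}$-separated subset of $E$. For $\beta\ge1$ put
$$U(z):=\sum_{j\in\mathbb Z}\sum_{y\in N_j}2^{j\beta}\exp(-4^j\|z-y\|^2).$$
Write $t=2^jd(z)$ and $\varrho=2^j\|z-y\|\ge t$. By separation, the derivatives of order $l$ of the $j$-th inner sum are $\lesssim d^{-\beta-l}t^{\beta+l}\exp(-t^2/2)$. Summing over $j$ gives $\|D^lU\|\lesssim d^{-\beta-l}$ for each $l\ge0$.

The Laplacian of one term is
$$d^{-\beta-2}\,t^{\beta+2}(4\varrho^2-2m)\exp(-\varrho^2).$$
It is negative only if $t\le\varrho<\sqrt m$. So the negative terms add up to at least $-L_m(\sqrt m)^{\beta+2}d^{-\beta-2}$, where $L_m$ depends only on $m$.

On the other hand, there is a term with $2\sqrt m\le t<4\sqrt m$ and $\varrho\le t+1$. Its Laplacian is at least
$$(2\sqrt m)^{\beta+2}\exp\big(-(4\sqrt m+1)^2\big)\,d^{-\beta-2}.$$
Fixing $\beta$ large, we obtain $d^{-\beta-2}\lesssim\Delta U$. The same term gives $d^{-\beta}\lesssim U$.

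Put $h_0:=U^{-2/\beta}$ and $\|u\|_*:=\max_{0\le l\le3}\sup_\Omega d^{\,l-2}\|D^lu\|$. Then $\|h_0\|_*<\infty$, $d^2\lesssim h_0$, and
$$\Delta h_0=-\frac2\beta\,U^{-1-2/\beta}\Delta U+\Big(1+\frac\beta2\Big)\frac{\|\nabla h_0\|^2}{h_0}\le-c+L\frac{\|\nabla h_0\|^2}{d^2}$$
for some $c,L>0$. Hence every smooth $h$ with $\|h-h_0\|_*$ small satisfies (a) and has negative Laplacian at its critical points. This gives (b).

*Step 2.* Let $\mu_u:=\|\nabla u\|/d+\varsigma(D^2u)$, where $\varsigma$ denotes the least singular value. Note that $|\mu_u-\mu_{\tilde u}|\le2\|u-\tilde u\|_*$. We claim that every smooth $u$ with $\|u\|_*<\infty$ has an arbitrarily small perturbation $\tilde u$ such that $\mu_{\tilde u}$ is bounded away from zero on the balls $B_i$ of one given family.

The functions $u_i(z):=r_i^{-2}u(x_i+r_iz)$ are bounded in $C^3$ on the closed ball of radius 2, hence precompact in $C^2$. Let $\varepsilon>0$. By Sard's theorem, the gradient of each function in their closure has a regular value of norm less than $\varepsilon$. By compactness there are $\eta>0$ and vectors $a_i$ with $\|a_i\|<\varepsilon$ such that
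$$\|\nabla u_i-a_i\|+\varsigma(D^2u_i)\ge\eta$$
on the closed unit ball. Subtracting $\chi(z)\langle a_i,z\rangle$ from each $u_i$ of the family proves the claim.

Apply the claim to the families in turn, starting from $h_0$. Take each perturbation so small that the earlier lower bounds remain positive. We obtain $h$ satisfying (a), (b) and $\mu_h\ge\eta$ on $\Omega$ for some $\eta>0$.

*Step 3.* Choose $\theta$ so small that $D^2h$ differs from $D^2h(z)$ by at most $\eta/4$ on every ball $B(z,8\theta d(z))$.

If $\|\nabla h(z)\|<\eta d(z)/2$, then $\varsigma(D^2h(z))\ge\eta/2$. So $\nabla h$ is injective on that ball, and for $\rho\le8\theta d(z)$ it maps $B(z,\rho)$ onto a set containing $B(\nabla h(z),\eta\rho/4)$.

Let $Z$ be the set of critical points of $h$. Injectivity gives the disjointness in (c). If $\|\nabla h(z)\|<\eta\theta d(z)/8$, some $a\in Z$ satisfies $\|a-z\|<\theta d(z)/2<\theta d(a)$. This completes (c). $\square$

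**Theorem 3.1.** *Let $E\subset\mathbb R^m$ be nonempty and closed. Suppose that $g:E\to\mathbb R^n$ satisfies, for some $L$,*
$$L^{-1}\|x'-x\|^2\le\sigma(g(x')-g(x))\le\|g(x')-g(x)\|\le L\|x'-x\|^2\qquad(x,x'\in E).\tag{3.1}$$
*Then $g$ extends to a function $f:\mathbb R^m\to\mathbb R^n$ with globally Lipschitz derivative such that $f'=0$ on $E$, there is no w-minimizer outside $E$, and*
$$\langle\xi,f(z)-g(\bar z)\rangle\ge d(z)^2\qquad(z\in\mathbb R^m,\ \xi\in\Gamma).\tag{3.2}$$

*Proof.* By (3.1), $g$ is injective and is constant on every segment in $E$. So $E\ne\mathbb R^m$.

On $\Omega$ put $F_0:=\sum_i\theta_i\,g(\bar x_i)$. If $\theta_i(z)\neq0$, then $\|\bar x_i-\bar z\|\lesssim d(z)$. Thus (3.1) gives
$$\|F_0(z)-g(\bar z)\|\lesssim d(z)^2,\qquad\|F_0'\|\lesssim d,\qquad\|F_0''\|\lesssim1 .$$
Take $h,\theta,Z$ from Lemma 3.1 and put
$$F(z):=F_0(z)+\sum_{a\in Z}\chi\Big(\frac{z-a}{\theta d(a)}\Big)\big(F_0(a)-F_0(z)\big).$$
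The function $F$ satisfies the same three estimates and is constant on each ball $B(a,\theta d(a))$. Define
$$f:=g\ \text{ on }E,\qquad f:=F+Mhe\ \text{ on }\Omega .$$

For $x\in E$ we have $\|f(z)-f(x)\|\lesssim\|z-x\|^2$, so $f'(x)=0$. On $\Omega$ we have $\|f'\|\lesssim d$ and $\|f''\|\lesssim1$. The first bound controls the increment of $f'$ on segments meeting $E$, and the second on all other segments. Hence $f'$ is Lipschitz. For large $M$, (3.2) follows from (1.1) and Lemma 3.1(a).

Let $z\in\Omega$. If $z$ lies in a ball $B(a,\theta d(a))$, then $f-Mhe$ is constant near $z$. By Lemma 3.1(b), $z$ is not a w-minimizer. Otherwise put $u:=-\nabla h(z)/\|\nabla h(z)\|$. By Lemma 3.1(c),
$$\sigma(f'(z)u)\le\|F'(z)\|-M\kappa\|\nabla h(z)\|<0$$
once $M$ is large, independently of $z$. Again $z$ is not a w-minimizer. $\square$

It remains to find sets $E$ that carry a function as in (3.1).

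Call a $C^1$ map $\Psi$ on a convex set *$L$-regular*, where $L\ge1$, if $\|D\Psi\|\le L$, $D\Psi$ is $L$-Lipschitz, and
$$\|\Psi(a)-\Psi(b)\|\ge L^{-1}\min\{\|a-b\|,1\}.$$
A composition of regular maps is regular, with a constant depending only on theirs. If $\Psi$ is $L$-regular and $R\ge1$, so is $R\Psi(\cdot/R)$.

An *$L$-tube* is an $L$-regular map $\Psi:T\to\mathbb R^{q+q'}$, where $T:=\mathbb R^q\times[-1,1]^{q'}$. Its *core* is $\Psi(\cdot,0)$. An *$L$-sheet* is an $L$-regular map $u:\mathbb R^q\to\mathbb R^{q+q'}$ that has an $L$-Lipschitz field $\nu$ of orthonormal normal frames. We regard $\nu(x)$ as a matrix with $q'$ columns.

**Lemma 3.2.** *For each $L$ there are $L'$ and $\delta>0$, depending only on $L,q,q'$, such that:*

(a) *the core of an $L$-tube is an $L'$-sheet;*

(b) *every $L$-sheet is the core of an $L'$-tube $\Psi(x,z)$ for which the singular values of $D_z\Psi$ lie in $[\delta/2,\delta]$.*

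*Proof.* (a) The matrix $D\Psi(x,0)$ is $L$-Lipschitz in $x$ and has singular values in $[1/L,L]$. Apply the Gram–Schmidt process to its columns.

(b) Let $\eta:=1/(8L^2)$, and let $\tilde\nu$ be a mollification of $\nu$ at radius $\eta$. Then $\|\tilde\nu\|\le1$ and $\|\tilde\nu-\nu\|\le L\eta$. Consider
$$\Psi_0(x,z):=u(x)+\tilde\nu(x)z,\qquad\|z\|\le\eta/(4L).$$
Its first and second derivatives are bounded in terms of $L$ and the dimensions.

If $\|x'-x\|\le\eta$, then $D\Psi_0(x',z)$ is within $4L\eta=1/(2L)$ of the matrix $(Du(x),\nu(x))$, whose singular values are at least $1/L$. So for such $x,x'$ the map $\Psi_0$ shrinks distances by a factor of at most $2L$. If $\|x'-x\|\ge\eta$, then $\|\Psi_0(x',z')-\Psi_0(x,z)\|\ge\eta/(2L)$. Take $\Psi(x,z):=\Psi_0(x,\delta z)$ with $\delta:=\eta/(4L\sqrt{q'})$. $\square$

From now on $q'=q+1$, except for the planar curve in the next proof.

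**Lemma 3.3.** *There is $L_*$, depending only on $q$, such that for every $N\ge3$ some $L_*$-tube $S$ satisfies*
$$\|S(x,z)-(N^{-q-1}x,0)\|\le L_*N^q\qquad((x,z)\in T).$$

*Proof.* Join the planar segments $\{2j\}\times[0,2N-\boldsymbol\pi]$, $j\in\mathbb Z$, alternately at the top and at the bottom by semicircles of radius 1. Here $\boldsymbol\pi=3.14\ldots$ Parametrize the resulting curve by arc length, starting upwards from the origin. At parameter $s$ it is within $3N$ of $(s/N,0)$.

Two points of the curve at distance less than 2 lie on the union of one segment and one adjacent semicircle. So the curve is a sheet with an absolute constant. Lemma 3.2(b) gives an absolute constant $L_1$ and an $L_1$-regular map $\Phi$ on $\mathbb R\times[-1,1]$ with
$$\|\Phi(s,t)-(s/N,0)\|\le L_1N .$$

For each of the $q(q+1)$ pairs $(i,j)$ in turn, apply $w\Phi(\cdot/w)$ to the coordinates $(x_i,z_j)$ and leave the other coordinates unchanged. Here $[-w,w]$ is the current range of $z_j$; initially $w=1$, and after the step $w$ is replaced by $L_1Nw$. Each step is regular with an absolute constant. Hence the composition $S$ is regular with a constant depending only on $q$.

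Each $z_j$ is used $q$ times, so its final absolute value is at most $(L_1N)^q$. Each $x_i$ is divided by $N$ exactly $q+1$ times, each time with an error of at most $(L_1N)^q$. $\square$

**Lemma 3.4.** *There is $L_0$, depending only on $q$, with the following property. For each $L$ there are $M,L',J_0\ge1$ such that, for every $L$-sheet $v$ and every $J\ge J_0$, some $L_0$-sheet $\hat u$ satisfies*
$$\|(M/J)\,\hat u(Jx)-v(x)\|\le L'\qquad(x\in\mathbb R^q).$$

*Proof.* The $q$-torus embeds in $\mathbb R^{q+1}$ by repeated revolution. So there is a smooth periodic immersion $\gamma:\mathbb R^q\to\mathbb R^{q+1}$ with $\|\gamma\|\le1/2$. The singular values of $D\gamma$ lie in $[a,1/a]$ for some $a\in(0,1]$. Put $L_0:=8/a$.

Take the $L'$-tube $\Psi$ with core $v$ and the number $\delta$ from Lemma 3.2(b). Let $M:=4L'/a$, $\omega:=M/\delta$ and
$$w(x):=\Psi(x,\gamma(\omega x)).$$
Then $\|w-v\|\le L'$. Since $Dw=D_x\Psi+\omega D_z\Psi\,D\gamma$, the singular values of $Dw$ lie in $[Ma/4,\,2M/a]$.

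The map $w$ is the core of the tube $(x,z)\mapsto\Psi(x,z/2+\gamma(\omega x))$. It is therefore an $L''$-sheet, with $L''$ depending only on $L$ and $q$. Consequently, for some $\rho\in(0,1]$ depending only on $L$ and $q$,
$$\|w(x)-w(x')\|\ge\begin{cases}(Ma/8)\|x-x'\|,&\|x-x'\|\le\rho,\\ \rho/L'',&\|x-x'\|\ge\rho.\end{cases}$$
Put $\hat u(x):=(J/M)\,w(x/J)$. Then $\|D\hat u\|\le2/a$. For $J\ge ML''/\rho$, both $D\hat u$ and the rescaled normal frame are 1-Lipschitz, and $\|\hat u(x)-\hat u(x')\|\ge(a/8)\min\{\|x-x'\|,1\}$. $\square$

**Proposition 3.1.** *For every $q\ge1$ there is $\varphi:\mathbb R^q\to\mathbb R^{2q+1}$ such that*
$$\|x-x'\|\lesssim\|\varphi(x)-\varphi(x')\|^2\lesssim\|x-x'\|\qquad(x,x'\in\mathbb R^q).$$

*Proof. Step 1.* We find $\lambda\in(0,1/2]$ such that, for every $L_0$-sheet $u$, some $L_0$-sheet $\hat u$ satisfies
$$\|\lambda\hat u(\lambda^{-2}x)-u(x)\|\le1/(8L_0)\qquad(x\in\mathbb R^q).\tag{3.3}$$

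By Lemma 3.2, $u$ is the core of an $L_1$-tube $\Psi$, with $L_1$ depending only on $q$. Take $S$ from Lemma 3.3 and put $R:=KN^q$, where $K\ge L_*$. Then $S/R$ maps $T$ into $T$, and
$$v(x):=R\,\Psi(S(x,0)/R)$$
is an $L_2$-sheet, with $L_2$ independent of $u$, $K$ and $N$. Moreover,
$$\|v(RN^{q+1}x)/R-u(x)\|\le L_1L_*/K .$$

Apply Lemma 3.4 with $L=L_2$. Its constants $M,L',J_0$ do not depend on $K$ or $N$. Fix $K$ so large that $(L'+L_1L_*)/K\le1/(8L_0)$. Then fix $N$ so large that $J:=M^2N/K\ge J_0$. The number
$$\lambda:=\frac{M}{JR}=\frac1{MN^{q+1}}$$
satisfies $\lambda^{-2}=JRN^{q+1}$, and (3.3) follows.

*Step 2.* Starting from $u_0(x):=(x,0)$, let $u_{j+1}:=\hat u_j$ and $\varphi_j(x):=\lambda^ju_j(\lambda^{-2j}x)$. By (3.3), the maps $\varphi_j$ converge to a map $\varphi_\infty$ with $\|\varphi_\infty-\varphi_j\|\le\lambda^j/(4L_0)$. If $\lambda^{2j}\le\|x-x'\|<\lambda^{2j-2}$ with $j\ge0$, then
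$$\frac{\lambda^j}{2L_0}\le\|\varphi_\infty(x)-\varphi_\infty(x')\|\le(L_0\lambda^{-2}+1)\lambda^j .$$
This is the required estimate for $\|x-x'\|\le1$. The maps $t\big(\varphi_\infty(x/t^2)-\varphi_\infty(0)\big)$ satisfy it, with the same constants, for $\|x-x'\|\le t^2$. Let $\varphi$ be a locally uniform limit of these maps along a sequence $t\to\infty$. $\square$

## 4. Efficient frontiers

We first realize a prescribed frontier. In the next theorem the choice $V=\{0\}$, $r=0$ is always available.

**Theorem 4.1.** *Let $\Sigma$ be a frontier such that $\Sigma+V=\Sigma$ for a subspace $V\subset H$ of dimension $r\le n-2$. If $m\ge2n-1-r$, there is $f:\mathbb R^m\to\mathbb R^n$ with globally Lipschitz derivative such that:*

(i) *the set of all w-minimizers of $f$ equals $I_r(f)$;*

(ii) *$f$ maps this set homeomorphically onto $\Sigma$;*

(iii) *$f(\mathbb R^m)\subset\Sigma+C$.*

*In particular, $\Sigma$ is the set of nondominated points of $f(\mathbb R^m)$, and every w-minimizer is globally efficient.*

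*Proof.* Put $\Sigma_1:=\Sigma\cap V^\perp$ and $q:=k-r$. The map $\pi$ sends $\Sigma_1$ in a bi-Lipschitz way onto a closed subset of $H\cap V^\perp\cong\mathbb R^q$. Since $m-r\ge2q+1$, we may regard the map $\varphi$ of Proposition 3.1 as taking values in $\mathbb R^{m-r}$.

The set $E:=\varphi(\pi\Sigma_1)$ is closed. Let $g:E\to\Sigma_1$ be the inverse of $\varphi\circ\pi$. By Proposition 3.1 and Definition 1.2, $g$ satisfies (3.1). Let $f_1$ be its extension from Theorem 3.1, and put
$$f(v,z):=v+f_1(z),\qquad(v,z)\in V\times\mathbb R^{m-r}.$$

If $z\notin E$, then $(v,z)$ is not a w-minimizer, because $z$ is not one for $f_1$. If $x\in E$, then $f'(v_0,x)$ has rank $r$. By (3.2) and Definition 1.2,
$$\sigma\big(f(v,z)-f(v_0,x)\big)\ge c\,\|v-v_0+g(\bar z)-g(x)\|+d(z)^2 .$$
Since $v-v_0$ is orthogonal to $g(\bar z)-g(x)$, the right side is at least
$$c'\big(\|v-v_0\|+\|\bar z-x\|^2\big)+d(z)^2\ \ge\ c''\big(\|v-v_0\|+\|z-x\|^2\big)$$
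for some $c',c''>0$. Thus $(v_0,x)\in I_r(f)$, which proves (i).

Part (ii) is clear from the construction, and (iii) follows from (3.2). No point of a frontier dominates another, so (ii) and (iii) give the last assertion. $\square$

The following example shows that the bounds of Section 2 are sharp.

**Example 4.1.** Let $0\le r\le k-1$ and $\rho_i:=2^{-i^2}$. Let the sequence $l(i)$ take values in $\{r+1,\dots,k\}$, each of them infinitely often. Define
$$\psi_r(s):=\frac\kappa2\sum_{i\ge1}2^{-i}\rho_i\cos\big(s_{l(i)}/\rho_i\big),\qquad s\in H=\mathbb R^k .$$
This function is $(\kappa/2)$-Lipschitz. So $\Sigma_{\psi_r}$ is a frontier, and it is invariant under translations by $V=\mathbb R^r\times\{0\}$.

We claim that $\psi_r$ is nowhere approximately quadratic along a subspace $W$ of dimension greater than $r$. Suppose that it is, at a point $s$. Some coordinate with index $l>r$ does not vanish identically on $W$. Consider indices $i\to\infty$ with $l(i)=l$, and points $s+\rho_iv$ with $v\in W\cap B(0,1)$.

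The terms with index greater than $i$ add up to $O(\rho_{i+1})$. Those with index less than $i$ differ from an affine function of $v$ by $O(\rho_i^2/\rho_{i-1})$. These two quantities and $\rho_i^2$ are all $o(2^{-i}\rho_i)$. Hence there are affine functions $a_i$ such that
$$\cos(s_l/\rho_i+v_l)-a_i(v)\to0$$
in measure on $W\cap B(0,1)$.

Along a subsequence, $s_l/\rho_i$ converges to some $\vartheta$ modulo the period of the cosine. A limit in measure of affine functions is affine. So $\cos(\vartheta+v_l)$ is affine on $W\cap B(0,1)$, a contradiction.

For $m\ge2n-1-r$, Theorem 4.1 gives a $C^{1,1}$ function with $f(I_r(f))=\Sigma_{\psi_r}$. It has three consequences.

- By (2.7), $\mathcal H^{2n-2-r}(I_r(f))>0$. So the exponent in Theorem 2.1(i) is attained.
- The restriction on $m$ in Theorem 2.1(ii) cannot be weakened.
- For $n<m\le2n-1$, the choice $r=2n-1-m$ shows that the number of directions in Theorem 2.2 cannot be increased. For $m>2n-1$, the choice $r=0$ shows that there need be no such direction. For $m\in\{n-1,n\}$, the number is already maximal.

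We can now state the main result.

**Theorem 4.2.** *Let $n\ge2$, and let $C\subset\mathbb R^n$ be a closed convex pointed cone with nonempty interior. The following are equivalent.*

(a) *$m\ge2n-1$.*

(b) *Every frontier $\Sigma$ is the set of nondominated values of a $C^{1,1}$ function $f:\mathbb R^m\to\mathbb R^n$ whose w-minimizers are all globally efficient and all satisfy the conditions of Theorem 1.1.*

(c) *For every frontier $\Sigma$ with $\mathcal H^{n-1}(\Sigma)>0$, some function $f:\mathbb R^m\to\mathbb R^n$ satisfies $\mathcal H^{n-1}(\Sigma\cap f(I(f)))>0$.*

*Moreover, there is one frontier $\Sigma$, a Lipschitz graph over $H$, such that $\mathcal H^{n-1}(\Sigma\cap f(I^*(f)))=0$ for every $m$ and every $f:\mathbb R^m\to\mathbb R^n$. In particular, (b) and (c) fail for every $m$ within the class $C^2$.*

*Proof.* Theorems 4.1 and 1.1 show that (a) implies (b). Clearly (b) implies (c).

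Let $\Sigma:=\Sigma_{\psi_0}$. By Example 4.1, $\psi_0$ is nowhere approximately quadratic along a nonzero subspace. If $m\le2n-2$, then $\min\{n-1,\,2n-1-m\}\ge1$. By Theorem 2.2, $\Sigma\cap f(I(f))$ is then $\mathcal H^{n-1}$-null for every $f$. Thus (c) implies (a). The same theorem shows that $\Sigma\cap f(I^*(f))$ is null for every $m$. $\square$

For two criteria and $C=\mathbb R^2_+$, Theorem 4.2 reads as follows. The graph of any decreasing bi-Lipschitz function on $\mathbb R$ is the efficient frontier of a $C^{1,1}$ problem in three variables whose w-minimizers all satisfy the second-order sufficient conditions. In general two variables do not suffice. In our construction the efficient set is a curve of Hausdorff dimension two.

The set-valued nature of $f''_D$ is essential here. For the functions given by Theorem 4.1 with $r=0$, Theorem 2.1(iii) shows that $f''_D(x;\cdot)$ is multivalued at all but countably many minimizers.

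Two questions are left open. Theorem 4.1 does not treat sets with unbounded trade-offs. For $n<m<2n-1$, Theorem 2.2 gives a necessary condition with the sharp number of directions, but we do not characterize the individual frontiers that occur.
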